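\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{An Exact Linear Test for All Scalar-Gain LTI Controllers on
Second-Order Affine MIMO Systems with Lipschitz Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
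\maketitle

\begin{abstract}
Exact gain regions for uncertain nonlinear systems have recently been found
for the ideal PID law. This paper asks whether such exactness survives
filters, observers and delays. We consider $\ddot x=f(x,\dot x)+u$ with
$m\ge2$ channels, where $f$ is unknown and time-invariant, and its partial
Jacobians have norms at most $L_1$ and $L_2$. We prove that a linear
time-invariant (LTI) controller with scalar gains, of any order and with
finitely many delays, regulates this class uniformly and exponentially if and
only if it regulates the linear members. Equivalently, the nominal loop
regulates and its load-to-error transfer function satisfies
$(L_1+L_2\omega)|G(\ii\omega)|<1$ for all $\omega>0$. The proof uses the
energy of half a time derivative. Common quadratic certificates cannot give
the result: for delayed PID and $m\ge4$, they can lose a factor arbitrarily
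close to $\sqrt2$. The test is also exact for two non-affine classes with
bounded input gain, under delayed series PID and PI control respectively.
Finally, we determine which additive structures of $f$ on an integrator chain
make the test exact for every such controller. For fully coupled plants of
order three or more, it fails in all sufficiently large dimensions.
\end{abstract}

\section{Introduction}

A proportional--integral--derivative (PID) loop is rarely implemented in its
ideal form. The derivative is filtered, the actuator lags, and the input is
delayed~\cite{AH}. Often the integrator is replaced by a disturbance
observer, as in active disturbance rejection control (ADRC)~\cite{Gao}. For
linear plants these changes only alter a characteristic equation, and
complete stabilizing sets can still be computed~\cite{SDB}.

For uncertain nonlinear plants, Zhao and Guo obtained explicit sufficient PID
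gain conditions~\cite{ZG17,ZG22}, and two recent papers give exact regions.
Zhao~\cite{Zhao} treats second-order non-affine multi-input multi-output
(MIMO) systems with $m\ge2$ channels and scalar gains. He shows that the
gains admitting a common quadratic Lyapunov function are precisely those
that stabilize the linear plants of the class. Zhao, Zhu and Guo~\cite{ZZG}
use nonquadratic Lyapunov functions to settle the scalar case, and an affine
MIMO case with symmetric Jacobians. In both papers the \emph{linear test} is
exact: regulating the linear members is enough to regulate the nonlinear
class. Both proofs are tied to the ideal PID law and its third-order closed
loop. The paper~\cite{Zhao} closes by asking which uncertainty classes admit
both a lossless certificate and a lossless test family.

There is reason to doubt that exactness survives additional dynamics. It is a
statement of the type conjectured by Kalman, and for a single scalar
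nonlinearity that conjecture holds up to order three and fails from order
four~\cite{Bar,BL}. The classical positive result for arbitrary order is the
theorem on the complex stability radius~\cite{HP}, which concerns a single
norm bound. Here position and velocity carry separate bounds. For complex
linear perturbations this leads to the weight $L_1+L_2|\omega|$ of polynomial
pseudospectra~\cite{TH}. A nonlinearity, however, moves energy between
frequencies, so it cannot be analyzed one frequency at a time.

Our starting point is that, in one particular norm, it behaves as if it
could. Put $W(\omega)=L_1+L_2|\omega|$. If $f(0,0)=0$, $y\in H^1(\R;\R^m)$
and $w=f(y,\dot y)$, then
\begin{equation}\label{eq:key}
\int_\R\frac{|\omega|}{W(\omega)}\norm{\hat w(\omega)}^2d\omega
\le\int_\R\frac{|\omega|}{W(\omega)}\norm{W(\omega)\hat y(\omega)}^2d\omega .
\end{equation}
One measures $f(y,0)$ in $\dot H^{1/2}$ and the remainder in $L^2$, and
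combines the two by Cauchy--Schwarz. No controller appears in
\eqref{eq:key}, so the same inequality serves all of them. The contributions
are as follows.

\emph{i) One exact test for all scalar-gain controllers.}
For second-order affine plants with bounded Jacobians and $m\ge2$, the linear
test is exact for every scalar-gain LTI controller, with no restriction on
its order or on the size of its delays (Theorem~\ref{thm:main}). This gives
exact regions for filtered, delayed PID and for linear ADRC. Common quadratic
certificates do not recover these regions in general
(Proposition~\ref{prop:gap}).

\emph{ii) Non-affine plants with delay.}
When the input Jacobian lies in a ball of radius less than one about the
identity, the test stays exact in two cases (Theorem~\ref{thm:nonaffine}).
These are series PID control with an additive input nonlinearity, and PI
control of fully coupled first-order plants.

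\emph{iii) The boundary of the phenomenon.}
Let $f$ be a sum of functions of disjoint groups of the variables
$x,\dots,x^{(q-1)}$. The test is exact for all scalar-gain controllers and
all $m\ge2$ if and only if $q\le2$, or $q=3$ and position and velocity lie in
different groups (Theorem~\ref{thm:class}). For the non-affine class
of~\cite{Zhao} with $m\ge6$, it fails for some controller
(Proposition~\ref{prop:zhao}). Thus the theorem of~\cite{Zhao} depends on
the controller, whereas Theorem~\ref{thm:main} is a property of the plant
class.

Several tools are classical. The action of Lipschitz maps on energies such as
$\dot H^{1/2}$ is that of Beurling and Deny~\cite{BD}. The resulting weights
are symmetric Zames--Falb multipliers~\cite{ZF} or limits of them, and our
continuation argument follows~\cite{MR}. The passage to a space of periodic
signals in Section~\ref{sec:fail} adapts the lifting of Kharitenko and
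Scherer~\cite{KS}. They showed that the discrete-time multiplier test becomes
necessary when all dimensions are allowed. Our question is when no multiplier
search is needed because the linear test already decides.

Sections~\ref{sec:affine} and~\ref{sec:nonaffine} state the affine and
non-affine results, and Section~\ref{sec:limits} gives their limits. The
proofs are in Section~\ref{sec:proofs}.

\paragraph{Notation.}
We write $\norm\cdot$ for the Euclidean norm and its induced matrix norm,
$\norm\cdot_2$ for the $L^2$ norm, and $\hat v$ for the unitary Fourier
transform. We set $\Sym(A)=(A+A^\top)/2$ and identify $\Cx^p$ with $\R^{2p}$
when convenient. If $h$ is the largest delay, $z_t$ is the segment of $z$ on
$[t-h,t]$, and $\norm{z_t}$ is its maximum norm. The letter $C$ denotes
constants that may change from line to line.

\section{Linear control of second-order affine MIMO systems}
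\label{sec:affine}

\subsection{Problem formulation and system-level regulation}

For $L_1,L_2>0$, let $\F_{L_1,L_2}$ be the class of plants
\begin{equation}\label{eq:plant}
\ddot x=f(x,\dot x)+u,\qquad x,u\in\R^m,\qquad
\Big\|\frac{\partial f}{\partial x_j}\Big\|\le L_j\quad(j=1,2),
\end{equation}
where $f=f(x_1,x_2)$ is $C^1$ and the bounds hold everywhere. A member of
this or any later class is called \emph{linear} if its right-hand side is a
linear map plus a constant load.

We describe controllers for a plant of order $n$; in this section $n=2$. Let
$y=x-y^*$, where $y^*$ is a constant setpoint. Let $\xi$ be a controller
state of any finite dimension, and put
$z=\operatorname{col}(y,\dots,y^{(n-1)},\xi)$. A \emph{controller} is a
system
\begin{equation}\label{eq:ctrl}
\dot\xi(t)=\sum_lA_lz(t-h_l),\qquad u(t)=\sum_lC_lz(t-h_l),
\end{equation}
with real matrices and finitely many delays $h_l\in[0,h]$. We write
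$u=-K(s)y$. Linear actuator and sensor dynamics may be included in
\eqref{eq:ctrl}.

The controller has \emph{scalar gains} if it applies the same one-channel
controller to each channel. It is \emph{repeated} if $m=pr$ with $r\ge2$ and
it consists of $r$ copies of a $p$-channel controller. Scalar gains with
$m\ge2$, as in~\cite{Zhao}, are the case $p=1$. The plant may couple all
channels.

\begin{definition}[System-level regulation]
A controller \emph{regulates} a class of plants if there are $M,\lambda>0$
with the following property. For every member and every setpoint, the closed
loop has an equilibrium $z^*$ with $y=0$, and all solutions exist for $t\ge0$
and satisfy
\begin{equation}\label{eq:exp}
\norm{z_t-z^*}\le Me^{-\lambda t}\norm{z_0-z^*}.
\end{equation}
\end{definition}

The \emph{nominal loop} is \eqref{eq:ctrl} together with $y^{(n)}=w+u$, where
$w$ is an external input. Its transfer function from $w$ to $y$ is
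\[
G(s)=\bigl(s^nI+K(s)\bigr)^{-1}.
\]
A controller is \emph{nominally regulating} if this loop is exponentially
stable and $G(0)=0$. For scalar gains we regard $K$ and $G$ as scalar
functions.

\subsection{Linear-subclass equivalence and the exact region}

\begin{theorem}[Exact linear test]\label{thm:main}
Let $W(\omega)=L_1+L_2|\omega|$. For every repeated controller, the following
statements are equivalent:
\begin{itemize}
\item[\rm i)] The controller regulates $\F_{L_1,L_2}$.
\item[\rm ii)] It regulates each linear member, with constants that may
depend on the member.
\item[\rm iii)] It is nominally regulating and
\begin{equation}\label{eq:test}
W(\omega)\norm{G(\ii\omega)}<1\qquad\text{for all }\omega>0.
\end{equation}
\end{itemize}
The constants in {\rm i)} are independent of the number of copies. The
implication {\rm iii)}$\Rightarrow${\rm i)} holds for every controller
\eqref{eq:ctrl} and every $m\ge1$.
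\end{theorem}

\begin{remark}
Condition \eqref{eq:test} is a weighted $H_\infty$ bound on one closed-loop
transfer function. Designing a repeated controller for the nonlinear class is
therefore a linear design problem, with no loss. Repetition cannot simply be
dropped from the equivalence: for $m=1$, the linear PID region
in~\cite{Zhao,ZZG} is strictly larger than the region given by iii).
\end{remark}

\subsection{Exact regions for implemented PID and ADRC}

\begin{corollary}\label{cor:regions}
Let $m\ge2$ and use scalar gains.

i) For $T,h\ge0$, the controller
$K(s)=\bigl(k_p+k_i/s+k_ds/(1+Ts)\bigr)e^{-hs}$ regulates $\F_{L_1,L_2}$ if
and only if
\[
s^3(1+Ts)+\bigl[(k_ps+k_i)(1+Ts)+k_ds^2\bigr]e^{-hs}
\]
has no zero in $\Re s\ge0$, and $|K(\ii\omega)-\omega^2|>L_1+L_2\omega$ for
all $\omega>0$.

ii) For $\omega_c,\omega_o>0$, consider the linear ADRC law
\begin{gather*}
\dot\xi_1=\xi_2+3\omega_o(y-\xi_1),\quad
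\dot\xi_2=\xi_3+u+3\omega_o^2(y-\xi_1),\quad
\dot\xi_3=\omega_o^3(y-\xi_1),\\
u=-\omega_c^2\xi_1-2\omega_c\xi_2-\xi_3 .
\end{gather*}
Put $N(s)=s^2+(3\omega_o+2\omega_c)s+3\omega_o^2+6\omega_o\omega_c+\omega_c^2$.
This law regulates $\F_{L_1,L_2}$ if and only if
\[
\omega(L_1+L_2\omega)|N(\ii\omega)|
<(\omega^2+\omega_c^2)(\omega^2+\omega_o^2)^{3/2}
\qquad\text{for all }\omega>0.
\]
\end{corollary}

\begin{proof}
In i), the displayed function is the nominal characteristic function. If it
does not vanish at zero, then $k_i\ne0$ and $G(0)=0$. In ii), the nominal
characteristic polynomial is $\chi(s)=(s+\omega_c)^2(s+\omega_o)^3$, and
eliminating $\xi$ gives $G=sN/\chi$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{The gap left by common quadratic certificates}

A quadratic Lyapunov function, or Lyapunov--Krasovskii functional, that is
common to all linear members also works for time-varying Jacobians. Such
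Jacobians can exchange energy between frequencies~\cite{Sha}. The next result
shows that this route to exactness is closed once PID acts through a delay.

\begin{proposition}\label{prop:gap}
For every $\gamma\in(1/\sqrt2,1)$ there are scalar PID gains, an input delay
and bounds $L_1,L_2>0$ with the following properties. The controller
regulates $\F_{L_1,L_2}$ in every dimension. For $m\ge4$, some plant
$\ddot x=D_1(t)x+D_2(t)\dot x+u$ with $\norm{D_j(t)}\le\gamma L_j$ has a
closed-loop solution, with $y^*=0$, that does not decay.
\end{proposition}

The constant $1/\sqrt2$ is sharp. If $\norm{D_j(t)}\le L_j/\sqrt2$, then
$\norm{D_1y+D_2\dot y}^2\le L_1^2\norm y^2+L_2^2\norm{\dot y}^2$. Since
$L_1^2+L_2^2\omega^2\le W(\omega)^2$, statement iii) and the small-gain
theorem then give stability.

\section{PID and PI control of non-affine MIMO systems with delay}
\label{sec:nonaffine}

High input gain destabilizes a delayed loop, so we now bound the input
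Jacobian on both sides. Fix $L_0\in(0,1)$, $k,a_1,a_2>0$ and
$T_1,T_2,h\ge0$. All maps below are $C^1$. The controllers have scalar gains,
and their rational parts are realized minimally.

\emph{The PID case} has $n=2$ and $W(\omega)=L_1+L_2|\omega|$. With $f$ as in
\eqref{eq:plant} and $a_jT_j\le1$ for $j=1,2$, it is
\[
\ddot x=f(x,\dot x)+g(u),\quad
\Big\|\frac{\partial g}{\partial u}-I\Big\|\le L_0,\qquad
K(s)=\frac{k(s+a_1)(s+a_2)e^{-hs}}{s(1+T_1s)(1+T_2s)} .
\]
This is the series form of PID with a derivative filter, an actuator lag and
a delay.

\emph{The PI case} has $n=1$ and $W(\omega)=L_1$. It is
\[
\dot x=f(x,u),\quad
\Big\|\frac{\partial f}{\partial x}\Big\|\le L_1,\quad
\Big\|\frac{\partial f}{\partial u}-I\Big\|\le L_0,\qquad
K(s)=\frac{k(s+a_1)e^{-hs}}{s(1+T_1s)} .
\]

\begin{theorem}[Exact non-affine regions]\label{thm:nonaffine}
Let $m\ge2$. In either case, the following statements are equivalent:
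\begin{itemize}
\item[\rm i)] The controller regulates the whole class.
\item[\rm ii)] It regulates each linear member.
\item[\rm iii)] The nominal loop is exponentially stable and
\[
|(\ii\omega)^n+K(\ii\omega)|>W(\omega)+L_0|K(\ii\omega)|
\qquad\text{for all }\omega>0.
\]
\end{itemize}
\end{theorem}

\section{Scope and limits of the linear test}\label{sec:limits}

Let $n\ge1$, $1\le q\le n+1$ and $L_1,\dots,L_q>0$. For a partition
$\mathcal P$ of $\{1,\dots,q\}$, let $\F_{\mathcal P}$ be the class of $C^1$
plants
\[
x^{(n)}=f(x,\dots,x^{(q-1)})+u,\qquad
f=\sum_{S\in\mathcal P}f_S\bigl((x_j)_{j\in S}\bigr),\qquad
\Big\|\frac{\partial f}{\partial x_j}\Big\|\le L_j .
\]
If $q=n+1$ we require $L_{n+1}<1$, so that the equation determines $x^{(n)}$.
Put $W(\omega)=\sum_{j=1}^qL_j|\omega|^{j-1}$.

\begin{theorem}[Classification]\label{thm:class}
i) Suppose that $q\le2$, or that $q=3$ and the indices $1,2$ lie in different
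blocks of $\mathcal P$. Then all conclusions of Theorem~\ref{thm:main} hold
for $\F_{\mathcal P}$, with this $W$.

ii) In every other case there are a delay-free scalar-gain controller and an
integer $m_0$ with the following properties. The controller regulates the
linear members of $\F_{\mathcal P}$ in every dimension. For each $m\ge m_0$,
some $C^\infty$ member has a nonconstant periodic closed-loop solution.
\end{theorem}

\begin{remark}
For fully coupled plants $x^{(n)}=f(x,\dots,x^{(n-1)})+u$, the linear test is
thus exact for all repeated controllers precisely when $n\le2$. The choice
$n=2$, $q=3$ in part i) gives a non-affine class on which it is exact for all
of them. This is $\ddot x=g\bigl(f_1(x)+f_2(\dot x)+u\bigr)$ with
$g=(\mathrm{id}-f_3)^{-1}$.
\end{remark}

The class of~\cite{Zhao} consists of the $C^1$ plants
$\ddot x=f(x,\dot x,u)$ with $\norm{\partial f/\partial x_j}\le L_j$ and
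$\Sym(\partial f/\partial u)\succeq bI$. The linear test is exact there for
ideal PID, but not for every controller.

\begin{proposition}\label{prop:zhao}
Let $L_1,L_2,b>0$ and $m\ge6$. There is a delay-free scalar-gain controller
that regulates each linear member of this class, while some $C^\infty$ member
has a nonconstant periodic closed-loop solution.
\end{proposition}

\section{Proofs of the main results}\label{sec:proofs}

We first prove a stability criterion and deduce the positive results from it.
The counterexamples follow.

\subsection{A stability criterion}

The nominal loop is a linear retarded system. It is exponentially stable if
and only if it has no characteristic root in $\Re s\ge0$. In that case,
variation of constants gives~\cite{HV}
\begin{equation}\label{eq:voc}
\norm{z_t}\le Ce^{-at}\norm{z_0}+C\int_0^te^{-a(t-s)}\norm{w(s)}\,ds
\end{equation}
for some $a>0$. Taking copies replaces the fundamental matrix by its
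Kronecker product with an identity, so $C$ and $a$ do not depend on the
number of copies.

Put $v_0=u$ and $v_j=y^{(j-1)}$ for $j\ge1$. The transfer functions from $w$
to these signals are $H_0=-KG=s^nG-I$ and $H_j=s^{j-1}G$. The transfer
function from $w$ to $z$ is $O(1/|\omega|)$ on the imaginary axis. Hence
$H_j(\ii\omega)\to0$ for $j\le n$, and $H_{n+1}(\ii\omega)\to I$, as
$|\omega|\to\infty$.

For a fixed setpoint, each plant in Theorems~\ref{thm:main}--\ref{thm:class}
has the form $y^{(n)}=w+u$ with $w=\Phi((v_j)_{j\in J})$, where $\Phi$ is
$L_j$-Lipschitz in $v_j$. Here $J=\{1,\dots,q\}$, except in
Theorem~\ref{thm:nonaffine}, where $J=\{0,\dots,n\}$ and we set $q=n$.

Suppose that the controller is nominally regulating. A constant input $w^*$
produces a nominal equilibrium with $v_0=-w^*$ and $v_j=0$ for $j\ge1$.
Exactly one $w^*$ also satisfies $w^*=\Phi(v)$; when $0\in J$, this follows
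from $L_0<1$ and the contraction principle. After shifting this equilibrium
to the origin, we may assume $\Phi(0)=0$.

Call a finite-valued function $d$ a \emph{contraction weight} if
\[
d(\omega)=\alpha+\beta\omega^2+\int_0^\infty(1-\cos\omega\tau)\,\nu(d\tau)
\]
with $\alpha,\beta\ge0$ and a nonnegative measure $\nu$. Examples are
\begin{equation}\label{eq:weights}
|\omega|=\frac2\pi\int_0^\infty\frac{1-\cos\omega\tau}{\tau^2}\,d\tau,\qquad
\frac{\omega^2}{\omega^2+c^2}
=\int_0^\infty(1-\cos\omega\tau)\,ce^{-c\tau}d\tau\quad(c>0).
\end{equation}
By Plancherel's theorem,
\[
\norm v_d^2:=\int_\R d\,\norm{\hat v}^2d\omega
=\alpha\norm v_2^2+\beta\norm{\dot v}_2^2
+\frac12\int_0^\infty\norm{v(\cdot+\tau)-v}_2^2\,\nu(d\tau).
\]
Estimating each term shows that every $L$-Lipschitz map $\phi$ with
$\phi(0)=0$ satisfies
\begin{equation}\label{eq:contract}
\norm{\phi\circ v}_d\le L\norm v_d\qquad(v\in L^2(\R;\R^m)).
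\end{equation}

\begin{lemma}\label{lem:stab}
Let the nominal loop be exponentially stable and let $\Phi(0)=0$. Assume one
of the following.
\begin{itemize}
\item[\rm(a)] On $\{v_q=0\}$ one has $\Phi(v)=\sum_{j\ne q}\phi_j(v_j)$, with
$\phi_j(0)=0$. Moreover, there are contraction weights $d_j$, $j\in J$, with
$\inf d_j>0$ and $d_q=1$, such that
\begin{equation}\label{eq:Gamma}
\Gamma(\omega):=\Big(\sum_j\frac{L_j}{d_j(\omega)}\Big)
\Big(\sum_jL_jd_j(\omega)\norm{H_j(\ii\omega)}^2\Big)\le\gamma^2<1
\quad(\omega\in\R).
\end{equation}
\item[\rm(b)] $\Phi$ is linear and
$\sum_jL_j\norm{H_j(\ii\omega)}\le\gamma<1$ for all $\omega$.
\end{itemize}
Then \eqref{eq:exp} holds with $z^*=0$, and with constants independent of
$\Phi$ and of the number of copies.
\end{lemma}

\begin{proof}
For $\theta\in[0,1]$, let $\Sigma_\theta$ be the loop $w=\theta\Phi(v)$. Each
$v_j$ is a bounded linear function of $z_t$, except for $v_{n+1}=u+w$. Since
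$L_{n+1}<1$ whenever this signal occurs, we can solve for $w=F_\theta(z_t)$.
The map $F_\theta$ vanishes at zero, is $C$-Lipschitz, and satisfies
$\norm{F_\theta(\varphi)-F_{\theta'}(\varphi)}
\le C|\theta-\theta'|\norm\varphi$. In particular, solutions exist for all
$t\ge0$. No constant below depends on $\theta$, $\Phi$ or the number of
copies.

\emph{Step 1: an a priori estimate.}
Take a solution of $\Sigma_\theta$ with $w\in L^2(0,\infty)$, and extend $w$
by zero to $\R$. Let $\tilde v_j$ be the zero-state response, whose Fourier
transform is $H_j\hat w$. It vanishes for $t<0$, and
$\norm{v_j-\tilde v_j}_{L^2(0,\infty)}\le C\norm{z_0}$. We claim that
\begin{equation}\label{eq:apriori}
\norm w_2\le C\norm{z_0}.
\end{equation}
In case (b), Plancherel's theorem gives
$\norm w_2\le\gamma\norm w_2+C\norm{z_0}$, which proves the claim.

In case (a), each $\phi_j$ is a restriction of $\Phi$ and so is
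$L_j$-Lipschitz. Put $w_j=\theta\phi_j(\tilde v_j)$ for $j\ne q$, and
$w_q=w-\sum_{j\ne q}w_j$. Then $w_q$ vanishes for $t<0$, and for $t\ge0$
\[
\norm{w_q}\le L_q\norm{\tilde v_q}+\sum_jL_j\norm{v_j-\tilde v_j}.
\]
Together with \eqref{eq:contract}, this gives
\[
\norm{w_j}_{d_j}\le L_j\norm{\tilde v_j}_{d_j}\quad(j\ne q),\qquad
\norm{w_q}_2\le L_q\norm{\tilde v_q}_2+C\norm{z_0}.
\]
Let $S=\sum_jL_j/d_j$. Since $L_q\le S\le C$, the quantity
$E=(\int\norm{\hat w}^2/S\,d\omega)^{1/2}$ is finite and comparable to
$\norm w_2$. At each frequency, Cauchy--Schwarz gives
$\norm{\hat w}^2\le S\sum_jd_j\norm{\hat w_j}^2/L_j$. Therefore
\[
E\le\Big(\sum_j\frac{\norm{w_j}_{d_j}^2}{L_j}\Big)^{1/2}
\le\Big(\sum_jL_j\norm{\tilde v_j}_{d_j}^2\Big)^{1/2}+C\norm{z_0}
\le\gamma E+C\norm{z_0},
\]
where the last step uses \eqref{eq:Gamma}. This proves \eqref{eq:apriori}.

\emph{Step 2: uniform decay.}
Suppose that every solution of $\Sigma_\theta$ has $w\in L^2$. By
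\eqref{eq:voc} and \eqref{eq:apriori},
\[
\sup_{t\ge0}\norm{z_t}^2+\int_0^\infty\norm{z_t}^2dt\le C_1\norm{z_0}^2 .
\]
The loop is autonomous, so $\norm{z_{t_*}}^2\le C_1\norm{z_t}^2$ for
$0\le t\le t_*$. Integrating over $t$ gives
$t_*\norm{z_{t_*}}^2\le C_1^2\norm{z_0}^2$. With $t_*=16C_1^2$ we obtain
$\norm{z_{t_*}}\le\norm{z_0}/4$, and iteration gives \eqref{eq:exp}.

\emph{Step 3: continuation.}
By Gronwall's inequality, solutions of $\Sigma_\theta$ and $\Sigma_{\theta'}$
with the same initial segment differ by at most
$C_2|\theta-\theta'|\norm{z_0}$ on $[0,t_*]$. Suppose that Step 2 applies to
$\theta$ and that $|\theta-\theta'|\le1/(4C_2)$. Then every solution of
$\Sigma_{\theta'}$ satisfies $\norm{z_{t_*}}\le\norm{z_0}/2$, and so decays
exponentially. Step 2 therefore applies to $\theta'$, with the same
constants. It applies to $\theta=0$, and finitely many steps reach
$\theta=1$.
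\end{proof}

\subsection{Exact linear tests}

\begin{proof}[Proof of Theorem~\ref{thm:main} and
Theorem~\ref{thm:class}\,i)]
We prove the three-way equivalence for all these classes at once. The
implication i)$\Rightarrow$ii) is immediate.

\emph{Step 1: ii)$\Rightarrow$iii).}
The member $f=0$ shows that the nominal loop is exponentially stable.
Constant members show that $G(0)=0$. Suppose that \eqref{eq:test} fails at
some $\omega>0$. As in~\cite{Zhao}, we identify two real copies with one
complex copy $\Cx^p$. In this step $H_j$ refers to one copy. Choose a unit
vector $\mathsf w\in\Cx^p$ on which $G(\ii\omega)$ attains its norm, and put
$\mathsf v_j=H_j(\ii\omega)\mathsf w$. Then
$\sigma:=\sum_jL_j\norm{\mathsf v_j}\ge1$. The matrices
\begin{equation}\label{eq:witness}
D_j=\frac{L_j}{\sigma}\,
\frac{\mathsf w\,\mathsf v_j^*}{\norm{\mathsf v_j}}
\end{equation}
satisfy $\norm{D_j}\le L_j$ and $\sum_jD_j\mathsf v_j=\mathsf w$. View them
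as real matrices and extend them by zero to the other copies. They define a
linear member. The periodic nominal response to
$w=\mathsf we^{\ii\omega t}$ is a nonconstant solution of its closed loop
with $y^*=0$, contrary to ii).

\emph{Step 2: iii)$\Rightarrow$i), for any controller.}
The continuous function $W\norm G$ vanishes at zero. At infinity it tends to
$0$, or to $L_{n+1}<1$ if $q=n+1$. Its supremum is therefore less than one.
The additivity required in Lemma~\ref{lem:stab}(a) is automatic for $q\le2$,
and for $q=3$ it follows from the assumption on $\mathcal P$.

For $q=1$ we have $\Gamma=(W\norm G)^2$. Otherwise let $\eps>0$ and
$\varrho=|\omega|+\eps$, which is a contraction weight by \eqref{eq:weights}.
For $q=2$, take $d_1=\varrho$. Then
\[
\Gamma=(L_1+L_2\varrho)\Big(L_1+L_2\frac{\omega^2}{\varrho}\Big)\norm G^2
\le W(\varrho)^2\norm G^2 .
\]
For $q=3$, take $d_1=\omega^2+\eps^2$ and $d_2=\varrho$. Since
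$\omega^2\le d_1\le\varrho^2$,
\[
\Gamma=\Big(L_1+L_2\frac{d_1}{\varrho}+L_3d_1\Big)
\Big(L_1+L_2\frac{\varrho\,\omega^2}{d_1}+L_3\frac{\omega^4}{d_1}\Big)
\norm G^2\le W(\varrho)^2\norm G^2 .
\]
As $\eps\to0$, the ratio $W(|\omega|+\eps)/W(\omega)$ tends to one uniformly
in $\omega$. Thus \eqref{eq:Gamma} holds for small $\eps$, and
Lemma~\ref{lem:stab} gives i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonaffine}]
The inequality in iii) says that $\sum_{j=0}^nL_j|H_j(\ii\omega)|<1$. Hence
i)$\Rightarrow$ii)$\Rightarrow$iii) follows as above, with $j=0$ included in
\eqref{eq:witness}. Assume iii). The pole of $K$ at zero gives $G(0)=0$. In
both cases $\Phi$ is additive on $\{v_n=0\}$, so it remains to find the
weights.

\emph{Step 1: the input weight.}
Write $|\omega|^{n-1}/|K(\ii\omega)|=\psi(\omega^2)$. In the PID and PI cases
respectively,
\[
\psi(\zeta)=\frac\zeta k\prod_{j=1}^2
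\frac{(1+T_j^2\zeta)^{1/2}}{(\zeta+a_j^2)^{1/2}},\qquad
\psi(\zeta)=\frac{\zeta^{1/2}(1+T_1^2\zeta)^{1/2}}{k(\zeta+a_1^2)^{1/2}} .
\]
With principal square roots, $\psi$ is analytic off $(-\infty,0]$ and
positive on $(0,\infty)$. Let $\Im\zeta>0$. In the PID case, $a_jT_j\le1$
gives
\[
0\le\arg(\zeta+a_j^2)-\arg(1+T_j^2\zeta)\le\arg\zeta .
\]
In the PI case, both $\arg\zeta-\arg(\zeta+a_1^2)$ and $\arg(1+T_1^2\zeta)$
lie in $[0,\pi]$. Thus $\Im\psi(\zeta)\ge0$ in both cases. By
\cite[Theorem~6.2]{SSV}, a function with these properties has the form
\[
\psi(\zeta)=\alpha+\beta\zeta+\int_{(0,\infty)}\frac{\zeta}{\zeta+t}\,\mu(dt),
\qquad\alpha,\beta\ge0,\quad\mu\ge0 .
\]
By \eqref{eq:weights}, $\psi(\omega^2)$ is a contraction weight. It is also
nondecreasing in $|\omega|$.

\emph{Step 2: verification of \eqref{eq:Gamma}.}
Let $\varrho=|\omega|+\eps$. Take $d_0=\psi(\omega^2)+\eps^n$ and
$d_j=\varrho^{n-j}$ for $1\le j\le n$. Then
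\[
\Gamma=\sum_{i,j=0}^nL_iL_j|H_j|^2d_j/d_i .
\]
For $|\omega|,\eps\le1$, each $d_j$ is comparable to $\varrho^{n-j}$,
uniformly in $\eps$. In this range $|H_0|\le1+C|\omega|$, and
$|H_j|\le C|\omega|^j$ for $j\ge1$. The $(i,j)$ term is therefore
$O(\varrho^{i+j})$, and $\Gamma\le L_0^2+C\varrho$. Fix $\delta>0$ such that
$\Gamma\le(1+L_0^2)/2$ whenever $|\omega|,\eps\le\delta$.

On $|\omega|\ge\delta$, the weights with $\eps=0$ are bounded below. Hence,
as $\eps\to0$, $\Gamma$ converges uniformly there to $(W+L_0|K|)^2|G|^2$.
This function is continuous, is less than one, and tends to zero at infinity.
So \eqref{eq:Gamma} holds for small $\eps$, and Lemma~\ref{lem:stab} gives
i).
\end{proof}

\subsection{Failure of the linear test at higher order}\label{sec:fail}

We perturb a linear plant that attains the gain $W$ at every positive
frequency. The aim is to raise the gain at all harmonics of one periodic
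signal simultaneously.

Functions of $t$ in this subsection are $2\pi$-periodic, with the $L^2$ inner
product $\langle\cdot,\cdot\rangle$. Let $P_k$ be the projection onto the
span of $\cos kt$ and $\sin kt$. Let $\mathcal T_N$ be the real trigonometric
polynomials with frequencies in $\{1,\dots,N\}$. Put
$\Lambda=\sum_{k\ge1}kP_k$, and more generally
$d(\Lambda)=\sum_{k\ge1}d(k)P_k$.

A \emph{test function} is a smooth $\eta:\R^q\to\R$ with bounded nonnegative
partial derivatives that depends only on the variables in one block of
$\mathcal P$. Write
$\eta[\varphi]=\eta(\varphi,\Lambda\varphi,\dots,\Lambda^{q-1}\varphi)$.

\begin{lemma}\label{lem:harm}
Suppose that $q\ge4$, or that $q=3$ and the indices $1,2$ lie in one block.
Then there are $N$, polynomials $\varphi_1,\dots,\varphi_A\in\mathcal T_N$
and test functions $\eta_1,\dots,\eta_A$ such that
\begin{equation}\label{eq:neg}
\sum_{a=1}^A\langle P_k\varphi_a,\eta_a[\varphi_a]\rangle<0
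\qquad(k=1,\dots,N).
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. For each $N$, the vectors on the left of \eqref{eq:neg} form a
convex cone in $\R^N$ that misses the open negative orthant. By separation,
there is a nonzero vector $d=(d(1),\dots,d(N))\ge0$ such that
\begin{equation}\label{eq:sep}
\langle d(\Lambda)\varphi,\eta[\varphi]\rangle\ge0
\end{equation}
for all $\varphi\in\mathcal T_N$ and all test functions $\eta$.

\emph{Step 1: triangle inequalities.}
Fix $j\le q$, and put $e_j(k)=d(k)/k^{j-1}$ and $e_j(0)=0$. Apply
\eqref{eq:sep} to test functions of the $j$th variable alone. With
$\zeta=\Lambda^{j-1}\varphi$, we get
$\langle e_j(\Lambda)\zeta,\eta(\zeta)\rangle\ge0$ for all
$\zeta\in\mathcal T_N$.

Suppose that $\zeta$ attains its maximum only at $t=0$. Take $\eta$ to be
zero below $\zeta(0)-\eps$ and positive above it, and let $\eps\to0$. This
gives $(e_j(\Lambda)\zeta)(0)\ge0$. Adding a small positive multiple of
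$\cos t$ shows that the same holds whenever $0$ is a maximizer.

For real $c_0,\dots,c_N$ with sum zero, the polynomial
$\zeta=\sum_kc_k^2-|\sum_kc_ke^{\ii kt}|^2$ lies in $\mathcal T_N$ and is
maximal at $0$. Hence
\[
\sum_{k,l}c_kc_l\,e_j(|k-l|)\le0 .
\]
By Schoenberg's theorem~\cite{Sch}, a symmetric matrix with zero diagonal and
this property consists of squared Euclidean distances. In particular,
$\sqrt{e_j(|k-l|)}$ satisfies the triangle inequality on $\{0,\dots,N\}$.

\emph{Step 2: passage to the limit.}
The case $j=1$ gives $d(k)\le k^2d(1)$, so we may normalize $d(1)=1$. A
diagonal subsequence as $N\to\infty$ yields one sequence $d$ for which
\eqref{eq:sep} and Step 1 hold for every $N$. Since $\sqrt d$ is subadditive,
Fekete's lemma shows that $d(k)/k^2$ has a limit $c\in[0,1]$. The triangle
with vertices $0,1,k+1$ gives
\begin{equation}\label{eq:tri}
1\le\sqrt{e_j(k)}+\sqrt{e_j(k+1)} .
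\end{equation}
If $q\ge4$, then $e_4(k)\le1/k$, which contradicts \eqref{eq:tri}. If $q=3$,
then \eqref{eq:tri} with $j=3$ gives $c>0$.

\emph{Step 3: coupling of position and velocity.}
Let $q=3$, and let $\eta(s_1,s_2)$ be a test function. For a positive integer
$l$, apply \eqref{eq:sep} to $\varphi(lt)$ and $\eta(s_1,s_2/l)$. Divide by
$cl^2$ and let $l\to\infty$. Since $\Lambda^2\varphi=-\varphi''$, we obtain
\begin{equation}\label{eq:limit}
\int\varphi''\,\eta(\varphi,\Lambda\varphi)\,dt\le0 .
\end{equation}
Translating the first argument of $\eta$ allows $\varphi$ to have nonzero
mean. By approximation, \eqref{eq:limit} holds for all smooth periodic
$\varphi$.

Take nonzero smooth functions $\alpha,\beta\ge0$ with disjoint supports, and
put $\varphi=\alpha-\eps\beta$. Let $\eta=-\sigma(s_1)\rho(s_2)$, where
$\sigma$ and $\rho$ are smooth, nonnegative, nonincreasing, and constant near
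each end of $\R$. This is a test function. Choose $\rho(s)=R-s$ on the range
of $\Lambda\varphi$, with $R$ large, and let $\sigma$ decrease to the
indicator of $(-\infty,0]$.

The set $\{\varphi\le0\}$ equals $\{\alpha=0\}$. It contains the support of
$\beta$, and $\alpha''=0$ almost everywhere on it. Thus \eqref{eq:limit}
gives
\begin{equation}\label{eq:contra}
0\le-\eps\int\beta''(R-\Lambda\varphi)\,dt
=\eps\int\beta\,(\Lambda\alpha)''dt-\eps^2\int\beta''\Lambda\beta\,dt .
\end{equation}
Outside the support of $\alpha$, the singular integral formula for $\Lambda$
reads
\[
\Lambda\alpha(t)=-\frac1{4\pi}\int_0^{2\pi}
\frac{\alpha(s)}{\sin^2((t-s)/2)}\,ds .
\]
The function $1/\sin^2$ has positive second derivative, so
$(\Lambda\alpha)''<0$ on the support of $\beta$. The right side of
\eqref{eq:contra} is therefore negative for small $\eps$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}\,ii)]
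\emph{Step 1: a gain above $W$ at every harmonic.}
Take the data of Lemma~\ref{lem:harm}. Let $X_a$ be the complex combination
of $e^{\ii t},\dots,e^{\ii Nt}$ whose real part is $\varphi_a$, and put
$X=(X_a)_{a\le A}$. Define $f^0:(\Cx^A)^q\to\Cx^A$ by
\[
f^0_a(x_1,\dots,x_q)=\sum_jL_jp_{ja}
-\eps\,\eta_a(\Re p_{1a},\dots,\Re p_{qa}),\qquad
p_{ja}=(-\ii)^{j-1}(x_j)_a .
\]
The real Jacobian of $f_a^0$ with respect to $p_{ja}$ is
$\operatorname{diag}(L_j-\eps\partial_j\eta_a,L_j)$. Fix $\eps>0$ so small
that all these have norm at most $L_j$. Then $f^0$ has the bounds and the
additive structure of $\F_{\mathcal P}$.

Put $w^0=f^0(X,\dots,X^{(q-1)})$. Then
$w^0_a=W(\Lambda)X_a-\eps\eta_a[\varphi_a]$, where operators act on real and
imaginary parts separately. By \eqref{eq:neg}, for $1\le k\le N$,
\[
\norm{P_kw^0}_2^2\ge W(k)^2\norm{P_kX}_2^2
-2\eps W(k)\sum_a\langle P_k\varphi_a,\eta_a[\varphi_a]\rangle
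>W(k)^2\norm{P_kX}_2^2 .
\]
Set $L_{n+1}=0$ if $q\le n$. Choose $\gamma\in(L_{n+1},1)$ such that
$W(k)\norm{P_kX}_2<\gamma\norm{P_kw^0}_2$ for all these $k$.

\emph{Step 2: the controller.}
For $\delta>0$ put
\[
G(s)=\frac{s}{(s+1/\delta)^{n+1}}
+\sum_{k=1}^N\frac{\gamma}{W(k)}\,b_k(s)^{n+1},\qquad
b_k(s)=\frac{2\delta s}{s^2+2\delta s+k^2} .
\]
For $\omega\ge0$ we have $|b_k(\ii\omega)|\le1=b_k(\ii k)$. Outside any fixed
neighborhood of $k$ we also have $|b_k(\ii\omega)|\le C\delta/(1+\omega)$.
The first term of $G$, multiplied by $W$, has modulus at most
$L_{n+1}+O(\delta)$ on the axis, and tends to zero on bounded sets. Hence,
as $\delta\to0$,
\[
\sup_\omega W(\omega)|G(\ii\omega)|\to\gamma,\qquad
W(k)|G(\ii k)|\to\gamma .
\]
Fix $\delta$ so that the supremum is less than one and
\begin{equation}\label{eq:room}
\norm{P_kX}_2<|G(\ii k)|\,\norm{P_kw^0}_2\qquad(1\le k\le N).
\end{equation}

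Since $s^nG(s)\to1$ at infinity, we can write $G=D/\chi$ with coprime monic
polynomials and $\deg\chi=\deg D+n$. Moreover, $\chi$ is Hurwitz and
$D(0)=0$. The function $K=\chi/D-s^n$ is a polynomial of degree less than $n$
plus a strictly proper part. Realizing that part minimally gives a controller
\eqref{eq:ctrl} with nominal characteristic polynomial $\chi$ and transfer
function $G$. By Lemma~\ref{lem:stab}(b), it regulates the linear members in
every dimension.

\emph{Step 3: the periodic solution.}
Let $V=\mathcal T_N^{2A}$ with the $L^2$ inner product, and identify it with
$\R^{m_0}$, where $m_0=4AN$. We regard $X$ as a point of $V$. Let
$\Pi=\sum_{k=1}^NP_k$, and let $S_t$ denote translation by $t$. On $P_kV$,
differentiation divided by $k$ is an orthogonal operator whose square is
$-I$. In the rest of the proof it serves as multiplication by $\ii$. Then
$P_kV$ is a complex Hilbert space on which $S_t=e^{\ii kt}$.

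By \eqref{eq:room}, there is a complex-linear contraction $U_k$ of $P_kV$
that sends $P_kw^0$ to $G(\ii k)^{-1}P_kX$. Put $U=\bigoplus_kU_k$ and define
\[
f(x_1,\dots,x_q)=U\,\Pi\bigl[f^0(x_1(\cdot),\dots,x_q(\cdot))\bigr],
\qquad x_j\in V .
\]
This map is smooth, has the structure $\mathcal P$, is $L_j$-Lipschitz in
$x_j$, and commutes with translations. Along the nonconstant curve
$x(t)=S_tX$ we therefore have
\[
f\bigl(x(t),\dots,x^{(q-1)}(t)\bigr)=S_tU\Pi w^0
=\sum_ke^{\ii kt}G(\ii k)^{-1}P_kX .
\]
The periodic nominal response to this input is
$\sum_ke^{\ii kt}P_kX=x(t)$. It is thus a solution of the nonlinear closed
loop with $y^*=0$. For $m>m_0$, add channels on which $f=0$.
\end{proof}

\subsection{The time-varying and non-affine counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Choose $c<1$ with $2c\gamma>\sqrt2$. For $0<h<\pi/2$, the function
$Q(s)=1/(s+e^{-hs})$ is analytic and bounded in $\Re s\ge0$~\cite{HV}. Its
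maximum modulus $\bar Q$ tends to infinity as $h\uparrow\pi/2$, as the value
at $s=\ii$ shows. Fix $h$ with $\bar Q>1$ and $c(1+1/\bar Q)<1$, and choose
$\omega_2>0$ with $|Q(\ii\omega_2)|=\bar Q$. Put
\[
K(s)=\frac{(s+\eps)^2}{s}e^{-hs},\qquad L_1=2c\eps,\qquad L_2=c/\bar Q .
\]
The nominal characteristic function is
\[
s^3+(s+\eps)^2e^{-hs}
=(s+\eps)^2\Big[\frac1{Q(s)}-\frac{\eps s(2s+\eps)}{(s+\eps)^2}\Big].
\]
The last fraction has modulus at most $2\eps$ in $\Re s\ge0$. For small
$\eps$ the controller is therefore nominally regulating, and
$G=sQ(s)(s+\eps)^{-2}(1+O(\eps))$ uniformly on the axis. Hence
\[
W|G|=c\,|Q(\ii\omega)|\,
\frac{2\eps\omega+\omega^2/\bar Q}{\omega^2+\eps^2}\,(1+O(\eps)).
\]
As $\eps\to0$, this is at most $c(1+1/\bar Q)+o(1)$ for
$0\le\omega\le\sqrt\eps$, and at most $c+o(1)$ for $\omega\ge\sqrt\eps$.
Theorem~\ref{thm:main} gives regulation for small $\eps$.

Now let $w(t)=(e^{\ii\eps t},e^{\ii\omega_2t})\in\R^4\subset\R^m$, and let
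$y$ be its steady nominal response. The norms $\norm w=\sqrt2$, $\norm y$ and
$\norm{\dot y}$ are constant in time. Moreover,
\[
\sigma:=L_1\norm y+L_2\norm{\dot y}
\ge L_1|G(\ii\eps)|+L_2\omega_2|G(\ii\omega_2)|=2c+o(1).
\]
Put $D_j(t)=(L_j/\sigma)\,w\,(y^{(j-1)})^\top/\norm{y^{(j-1)}}$. Then
$D_1y+D_2\dot y=w$, and $\norm{D_j}=\sqrt2L_j/\sigma\le\gamma L_j$ for small
$\eps$. So $y$ is the required solution.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zhao}]
Rescale $u$ so that $b=1$. Let $W(\omega)=L_1+L_2|\omega|$, and fix
$\omega_0>0$ with $\omega_0^2>W(\omega_0)$.

\emph{Step 1: a controller with very small gain at $\omega_0$.}
The function $\Psi_\omega(r)=\omega^2\Re r+W(\omega)|r|$ is subadditive in
$r\in\Cx$. Put $R_0(s)=\delta s/(s+1)^2$ with $\delta=1/(2(2+L_1+L_2))$. Then
$\Psi_\omega(R_0(\ii\omega))\le1/2$ and $|R_0(\ii\omega)|\le1$. Given
$B\ge1$, define
\[
R=R_0-(B+1)P,\qquad
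P(s)=\frac1N\sum_{l=1}^N\frac{2\eps_ls}{s^2+2\eps_ls+\omega_0^2},\qquad
\eps_l=2^{-l}\eps .
\]
At $s=\ii\omega$ with $\omega>0$, the $l$th summand equals
$1/(1+\ii2^l\vartheta)$, where
$\vartheta=(\omega^2-\omega_0^2)/(2\eps\omega)$. Thus $\Re P\ge0$ and
$P(\ii\omega_0)=1$. Summing two geometric series gives $|\Im P|\le4/N$.

Fix a compact neighborhood of $\omega_0$ on which $\omega^2\ge W$. There
$\Psi_\omega(-P)\le W|\Im P|\le C/N$. At all other $\omega\ge0$ we have
$\Psi_\omega(-P)\le W|P|\le C\eps$. For large $N$ and small $\eps$,
therefore,
\[
\Psi_\omega(R(\ii\omega))\le3/4\quad(\omega\in\R),\qquad
\delta':=\lim_{s\to\infty}sR(s)>0 .
\]
Let $K=1/R$, with its strictly proper part realized minimally, and put
$\kappa_k=K(\ii k\omega_0)$. Then $|\kappa_1|\le1/B$. For small $\eps$ we
also have $1/c_0\le|\kappa_2|,|\kappa_3|\le c_0$, where $c_0$ depends on
$R_0$ and $\omega_0$ but not on $B$.

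\emph{Step 2: the linear members.}
Consider a linear member with Jacobians $D_1,D_2,\Theta$. The poles of $R$
are stable, so its characteristic roots in $\Re s\ge0$ are the points where
\[
Z(s)=\Theta+R(s)(s^2I-sD_2-D_1)
\]
is singular. For a unit vector $v\in\Cx^m$,
\[
\Re v^*Z(\ii\omega)v\ge1-\Psi_\omega(R(\ii\omega))\ge1/4 .
\]
The function $v^*Z(s)v-\delta's$ is bounded and analytic in $\Re s\ge0$. By
the minimum principle, $\Re v^*Z(s)v\ge1/4$ there. The closed loop is thus
exponentially stable. Its load-to-error transfer function $RZ^{-1}$ vanishes
at zero, so the member is regulated.

\emph{Step 3: a nonlinear member.}
Let $m=6$, with coordinates $x=(\zeta_1,\zeta_2,\zeta_3)$ and
$u=(u_1,u_2,u_3)$ in $\Cx^3$. Fix a smooth compactly supported map
$\sigma:\Cx\to\Cx$ that is the identity on the closed unit disk. For $a>0$,
consider
\[
\ddot\zeta_1=Bu_1+c_1\overline{\sigma(u_2)}\,\sigma(u_3),\qquad
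\ddot\zeta_k=2u_k+c_k\sigma(\zeta_1)^k\quad(k=2,3),
\]
where
\[
c_1=\frac{B\kappa_1-\omega_0^2}{a^2\,\overline{\kappa_2}\,\kappa_3},\qquad
c_k=a(2\kappa_k-k^2\omega_0^2)\quad(k=2,3).
\]
First choose $a\le1/c_0$, independently of $B$, so small that the Jacobian in
$x$ has norm at most $L_1$. Since $|c_1|\le(1+\omega_0^2)c_0^2/a^2$, the
coupling term in the first equation has a Lipschitz bound $\ell$ independent
of $B$. Now choose $B=1+\ell^2/4$, and then $N$ and $\eps$ as in Step 1. For
$v=(v_1,v')\in\Cx\times\Cx^2$, viewed as a real vector,
\[
v^\top\frac{\partial f}{\partial u}v
\ge B|v_1|^2-\ell|v_1|\norm{v'}+2\norm{v'}^2\ge\norm v^2 .
\]
The plant therefore belongs to the class. Substitution shows that
\[
x(t)=(e^{\ii\omega_0t},\,ae^{2\ii\omega_0t},\,ae^{3\ii\omega_0t}),\qquad
u_k=-\kappa_k\zeta_k\quad(k=1,2,3),
\]
together with the corresponding periodic controller state, solves the closed
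loop with $y^*=0$. For $m>6$, add channels with $\ddot x=u$.
\end{proof}

\section{Conclusion}

For second-order affine plants with bounded Jacobians and at least two
channels, the linear test is exact for every scalar-gain controller of the
form \eqref{eq:ctrl}. The order of the closed loop and the size of its delays
play no role. What matters is which derivatives enter the uncertainty and how
they are coupled, and Theorem~\ref{thm:class} gives the exact boundary among
additive structures on an integrator chain. The lossless certificate uses
half a time derivative and cannot in general be replaced by a common
quadratic one.

Two questions are left open. We do not know the smallest dimension in which
the test fails at order three. We also do not know whether the PID case of
Theorem~\ref{thm:nonaffine} extends to controllers with complex zeros, or to
plants that couple the input with the position.

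\end{document}
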